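# The worst distribution of a moving internal null control for the one-dimensional heat equation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The relaxation of the optimal design problem for the internal null control of the 1-D heat equation rests on an observability constant that is uniform over all supports of measure $L$. We determine how large this constant can be when the support moves, with no regularity in time. The diffusion coefficient is a measurable function of $x$ lying between two positive constants, the boundary conditions are of Dirichlet type, and $T\le1$. If the support has measure at least $L\le 1/2$ during a set of times of measure $\tau$, the worst constant lies between $cL^{-3}e^{c/\tau}$ and $L^{-3}e^{C/\tau}$. The lower bound comes from an explicit example. The upper bound also holds with Neumann conditions. For $\tau=T$ it replaces the bound $\exp(C\log^2L/T)$ given by spectral inequalities. The main step shows that, outside a set of times of measure $O(1/\sigma)$, the temperature and the heat flux are nowhere both smaller than $e^{-\sigma}$ times the final norm.

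**Key words:** Heat equation, Optimal design, Moving support, Uniform observability, Control cost.

## 1 Introduction and problem statement

This work concerns the dependence of the cost of null controls on the region where they act. Münch and Periago [13] minimized this cost, for the one-dimensional heat equation, among the supports of prescribed measure. Their relaxation theorem relies on one estimate, [13, Lemma 2.1]: the observability constant is bounded in terms of the measure of the support, whatever its shape. Among the extensions they propose are variable diffusion coefficients, Neumann conditions, and supports that evolve in time. Here we find how far the estimate can be improved in that generality.

Let $\Omega=(0,1)$ and $Q=(0,T)\times\Omega$, and let $a=a(x)$ be measurable with $\mu^{-1}\le a\le\mu$ for some $\mu\geq1$. We assume throughout that $0<T\le1$. A larger $T$ reduces to this case by rescaling time, and the constants then depend on $T$ as well. We write $\|\cdot\|$ for the norm of $L^2(\Omega)$. Given a measurable set $D\subset Q$, consider

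$$
\begin{cases}
u_t-(au_x)_x=\mathcal X_D\,h, & (t,x)\in Q,\\
u|_{\partial\Omega}=0, & t\in(0,T),\\
u(0)=u^0\in L^2(\Omega),
\end{cases}\tag{1}
$$

and the adjoint system

$$
\begin{cases}
\varphi_t+(a\varphi_x)_x=0, & (t,x)\in Q,\\
\varphi|_{\partial\Omega}=0, & t\in(0,T),\\
\varphi(T)=\varphi^T\in L^2(\Omega).
\end{cases}\tag{2}
$$

All data are real. Let $J(D)$ be the least value of $\|h\|^2_{L^2(Q)}$ among the controls for which $u(T)=0$. By the usual duality,

$$
J(D)=\sup_{\varphi\neq0}\ \frac{\big(\int_\Omega u^0\varphi(0)\,dx\big)^2}{\iint_D\varphi^2\,dxdt}.\tag{3}
$$

Problem $(P)$ of [13] is to minimize $J$, for $a\equiv1$, over the class $\mathcal U_L$ of cylinders $(0,T)\times\omega$ with $\omega$ open and $|\omega|=L$.

To include relaxed designs, we work with densities $\theta\in L^\infty(Q;[0,1])$. Let $K(\theta)\in(0,\infty]$ be the best constant in

$$
\|\varphi(0)\|^2\le K(\theta)\iint_Q\theta\,\varphi^2\,dxdt,\tag{4}
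$$

and let $\ell_\theta(t)=\int_\Omega\theta(t,x)\,dx$ be the amount of control material in use at time $t$. We study the worst design problem

$$
(W)\qquad W(L,\tau)=\sup\Big\{K(\theta):\ \ell_\theta\ge L\text{ on a subset of }(0,T)\text{ of measure at least }\tau\Big\},
$$

for $0<L\le1$ and $0<\tau\le T$. The support may change in any measurable way from one instant to the next.

For fixed supports and $a\equiv1$, the bound $L^{-3}e^{C/T}$ can be extracted from the proof in [13]. That proof transmutes the wave equation into the heat equation [12], and the wave constant is governed by $\inf_n\int_\omega\sin^2(n\pi x)\,dx\ge cL^3$ (see [16]). The same power of $L$ was later conjectured by Letrouit [9, §1.3] for shrinking intervals. We claim no novelty for this case. Transmutation integrates in time, however, so it does not apply once the support moves.

Observability from measurable subsets of $Q$ is due to Apraiz, Escauriaza, Wang and Zhang [3]. Their constant depends on the fine structure of the set of observation times [3, Remark 2]. Measurable coefficients are treated in [1, 2, 4]. Recently, Zhu [17] allowed bounded space-time potentials and obtained a bound $C_0e^{C_1/T}$ that is uniform in the position of the time slices, provided their measure is bounded below.

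The known explicit dependence on $L$ comes from spectral inequalities. For $a\equiv1$ and eigenvalues up to $\lambda$, these have a constant of order $(C/L)^{C\sqrt\lambda}$ [7, 15]. The Lebeau–Robbiano method then gives

$$
\exp\big(C\log^2(C/L)/T\big).\tag{5}
$$

See [6, 8, 14] for bounds of this form, and [5] for the method with moving supports. To our knowledge, (5) is the best dependence on $L$ available for moving supports. The spectral inequality itself cannot be improved, as the functions $\sin^{2n+1}(\pi x)$ show. A solution can therefore be extremely flat somewhere at any given instant, and a moving support is free to follow such places.

We prove that it gains little by doing so. Let $\ell^*$ denote the nonincreasing rearrangement on $(0,T)$ of a function $\ell\geq0$, and set

$$
\Lambda_\kappa(\ell)=\int_0^T\ell^*(s)^3\,e^{-\kappa/s}\,ds .
$$

Theorem 2.2 states that $K(\theta)\le1/\Lambda_{\kappa_1}(\ell_\theta)$ for every $\theta$. Theorem 3.1 shows that this is the limit of any improvement. For every profile $\ell\le1/2$, we construct a set $D$ whose slice measures are a rearrangement of $\ell$ and for which $K(\mathcal X_D)\ge c/\Lambda_{\kappa_2}(\ell)$. In particular,

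$$
cL^{-3}e^{c/\tau}\le W(L,\tau)\le L^{-3}e^{C/\tau},\qquad 0<L\le\tfrac12,\quad0<\tau\le T.\tag{6}
$$

All constants depend only on $\mu$. The upper bounds also hold with a Neumann condition at one or both ends. We do not match the two constants in the exponent.

The upper bound is the harder half. It follows from Theorem 2.1, which bounds the measure of the set of times at which a solution is nearly degenerate at some point. That theorem also gives observability from the temperature and the flux along an arbitrary measurable curve (Corollary 2.1).

Three ingredients of the proof have earlier sources. The expansion of a solution in the time derivatives of its Cauchy data underlies the flatness method of Martin, Rosier and Rouchon [11]. Weak type bounds for logarithmic derivatives go back to Loomis [10] and were used by Nazarov [15] for exponential polynomials. The division into good and bad intervals is in the spirit of Kovrijkine [7]. Here the bad intervals are counted on average in time, at all scales at once, and the parabolic scaling makes the count summable.

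In a second part we give the example and return to $(P)$. For every $u^0\ne0$, the best cost is of order $L^{-1}$ and the worst is of order $L^{-3}$, whether or not the support may move (Theorem 3.2). The last section lists some open questions.

## 2 Mathematical analysis of (W)

In this section each endpoint of $\Omega$ may carry either the Dirichlet condition or the Neumann condition $a\varphi_x=0$. The letter $C$ denotes positive constants that depend only on $\mu$.

Let $Af=-(af')'$, defined on the functions $f\in H^1(\Omega)$ with $af'\in H^1(\Omega)$ that satisfy the boundary conditions. The operator $A$ is self-adjoint and nonnegative. We reverse time and put

$$
v(t)=\varphi(T-t)=e^{-tA}v^0,\qquad q=av_x,
$$

where $v^0=\varphi^T\ne0$. The function $t\mapsto\|v(t)\|$ is positive, continuous and nonincreasing on $[0,\infty)$.

If $f\in D(A)$ is real, then $af'$ vanishes somewhere in $[0,1]$. This happens at a Neumann end if there is one, and otherwise because $\int_\Omega f'=0$. Treating real and imaginary parts separately, we get for all $f\in D(A)$

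$$
\|af'\|_\infty\le\|Af\|,\qquad\|f\|_\infty\le\|f\|+\mu\|Af\|.\tag{7}
$$

Hence $v$ and $q$ extend to holomorphic functions of time in $\{\operatorname{Re}z>0\}$, with values in $C([0,1])$. For $t\ge0$ and $0<\tau\le1$, the spectral theorem gives

$$
|v(z,x)|+|q(z,x)|\le3\mu\,\tau^{-1}\|v(t)\|\qquad\text{if }\operatorname{Re}z\ge t+\tau.\tag{8}
$$

### 2.1 Regular intervals

For $y\in[0,1]$ and $0<r\le1$, we gather the Cauchy data at $y$ into one holomorphic function,

$$
w_{y,r}(z)=v(z,y)+i\,r\,q(z,y).
$$

**Lemma 2.1 (Propagation in space)** *Let $t>\rho>0$, and suppose that $|w_{y,r}|\le M$ on the disc $|z-t|\le\rho$. Then*

$$
\|v(t)\|\le2\mu\,r^{-1}e^{\mu^2/\rho}M.\tag{9}
$$

*If in addition $\rho\ge2\mu^2r^2$, then*

$$
|v_t(t,x)|\le4\mu M/\rho\qquad\text{for }x\in[0,1],\ |x-y|\le r.\tag{10}
$$

*Proof.* Put $f_{2k}=\partial_t^kv(t,\cdot)$ and $f_{2k+1}=\partial_t^kq(t,\cdot)$. Then $f_{2k}'=f_{2k+1}/a$ and $f_{2k+1}'=f_{2k+2}$, so $|f_j'|\le\mu|f_{j+1}|$ for all $j$. Integrating $N$ times from $y$ gives

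$$
|f_j(x)|\le\sum_{n<N}\frac{(\mu|x-y|)^n}{n!}|f_{j+n}(y)|+\frac{\mu^N}{N!}\|f_{j+N}\|_\infty .
$$

By (8) and Cauchy's estimates, $\|f_{2k}\|_\infty+\|f_{2k+1}\|_\infty$ is at most $k!\,(2/t)^k$ times a number independent of $k$. The last term therefore tends to zero as $N\to\infty$.

The $f_j$ are real and $w_{y,r}^{(k)}(t)=f_{2k}(y)+irf_{2k+1}(y)$. So both $|f_{2k}(y)|$ and $r|f_{2k+1}(y)|$ are at most $Mk!\rho^{-k}$. Taking $j=0$ and using $(k!)^2\le(2k)!$, we obtain

$$
|v(t,x)|\le M\sum_{k\ge0}\frac{k!}{\rho^k}\Big(\frac{\mu^{2k}}{(2k)!}+\frac{\mu^{2k+1}}{r\,(2k+1)!}\Big)\le\frac{2\mu M}{r}\,e^{\mu^2/\rho}.
$$

This proves (9). Taking $j=2$ and $|x-y|\le r$, and using $(k+1)!\le(2k)!$, we obtain

$$
|v_t(t,x)|\le M\sum_{k\ge0}\frac{(k+1)!}{\rho^{k+1}}\Big(\frac{(\mu r)^{2k}}{(2k)!}+\frac{(\mu r)^{2k+1}}{r\,(2k+1)!}\Big)\le\frac{2\mu M}{\rho}\sum_{k\ge0}\Big(\frac{\mu^2r^2}{\rho}\Big)^k .
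$$

This proves (10). ■

Set $B=80\mu^2$. For an interval $I=[y,y+r]\subset[0,1]$ write $w_I=w_{y,r}$. We say that $I$ is *regular at time $t$* if

$$
t>Br^2\qquad\text{and}\qquad\max_{|z-t|\le Br^2}|w_I(z)|\le2|w_I(t)|.
$$

Otherwise $I$ is *irregular* at time $t$. By (9), regularity implies $w_I(t)\ne0$. On a regular interval, the solution behaves like a steady state.

**Lemma 2.2** *Let $I$ have length $r$ and be regular at time $t$. Then*

$$
\frac{|w_I(t)|}{10\mu}\le|v(t,x)|+r|q(t,x)|\le5\mu\,|w_I(t)|\qquad\text{for all }x\in I,\tag{11}
$$

*and, for all $\varepsilon>0$,*

$$
\big|\{x\in I:|v(t,x)|<\varepsilon\}\big|\le\frac{20\mu^2r\,\varepsilon}{|w_I(t)|}.\tag{12}
$$

*Proof.* Normalize $|w_I(t)|=1$, omit $t$ from the notation, and put $\eta=1/(10\mu)$. By (10) with $M=2$ and $\rho=Br^2$, we have $|q_x|=|v_t|\le\eta/r^2$ on $I$. Hence $r|q(x)-q(y)|\le\eta$ on $I$. It follows that $r|q|\le2$ and $|v|\le1+2\mu$, which gives the upper bound in (11).

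Suppose first that $r|q(y)|\ge2\eta$. Then $q$ keeps its sign on $I$ and $r|q|\ge\eta$. So $v$ is monotone on $I$, with $|v_x|\ge\eta/(\mu r)$ almost everywhere. The lower bound in (11) and the estimate (12) follow.

Suppose now that $r|q(y)|<2\eta$. Then $|v(y)|\ge1-2\eta$, and $r|q|\le3\eta$ on $I$. Thus $|v|\ge1-2\eta-3\mu\eta\ge1/2$ on $I$, which gives the lower bound in (11). The set in (12) is empty if $\varepsilon\le1/2$, and otherwise has measure at most $r\le2r\varepsilon$. ■

### 2.2 The measure of the irregular times

We need a fact from function theory.

**Lemma 2.3** *There is an absolute constant $C_0\ge1$ with the following property. Let $f\not\equiv0$ be holomorphic near the disc $|z|\le9$, let $N\ge1$, and assume that $\max_{|z|\le9}|f|\le e^N\max_{|z|\le1}|f|$. Then, for $0<\delta\le1$,*

$$
\Big|\Big\{t\in[-1,1]:\ \max_{|z-t|\le\delta}|f(z)|>2|f(t)|\Big\}\Big|\le C_0N\delta .
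$$

*Proof.* Normalize $\max_{|z|\le9}|f|=1$, and choose $z_0$ with $|z_0|\le1$ and $|f(z_0)|\ge e^{-N}$. Let $z_1,\dots,z_n$ be the zeros of $f$ in $|z-z_0|\le4$, counted with multiplicity. Jensen's formula in the disc $|z-z_0|\le8$ gives $n\le2N$.

Put $P(z)=\prod_j(z-z_j)$. Then $|P|\ge4^n$ on the circle $|z-z_0|=8$, and $|P(z_0)|\le4^n$. By the maximum principle, $H=-\log(4^n|f/P|)$ is a nonnegative harmonic function in $|z-z_0|<4$, and $H(z_0)\le N$. Harnack's inequality gives $H\le7N$ and $|\nabla H|\le14N$ on $|z-z_0|\le3$. This disc contains $|z|\le2$.

We use the inequality $\log|1+\zeta|\le\operatorname{Re}\zeta+|\zeta|^2/2$. If $t\in[-1,1]$ is not a zero of $f$ and $|z-t|\le\delta$, it gives

$$
\log\frac{|f(z)|}{|f(t)|}\le14N\delta+\delta|G(t)|+\frac{\delta^2}2S(t),
$$

where

$$
G(t)=\sum_j\frac1{t-z_j},\qquad S(t)=\sum_j\frac1{|t-z_j|^2}.
$$

If $14N\delta>1/5$, the lemma is trivial with $C_0\ge140$. Otherwise, since $\log2>3/5$, it suffices to estimate the sets $\{|G|>1/(5\delta)\}$ and $\{S>2/(5\delta^2)\}$.

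Write $z_j=x_j+iy_j$. The intervals $|t-x_j|\le\delta$ have total length at most $2n\delta$, and the integral of $S$ outside them is at most $2n/\delta$. By Chebyshev's inequality, the second set has measure at most $7n\delta$.

For the first set, note that $\|\operatorname{Im}G\|_{L^1(\mathbb R)}\le\pi n$ and that

$$
\operatorname{Re}G(t)=\mathrm{p.v.}\int\frac{d\nu(s)}{t-s}.
$$

Here $\nu$ is the sum over $j$ of the probability measures $\pi^{-1}|y_j|\big((s-x_j)^2+y_j^2\big)^{-1}ds$, read as a Dirac mass at $x_j$ when $y_j=0$. The Hilbert transform is of weak type $(1,1)$ on finite measures [10]: the set where the last integral exceeds $\lambda$ in modulus has measure at most an absolute constant times $\nu(\mathbb R)/\lambda$. Since $\nu(\mathbb R)=n$, the first set has measure at most an absolute constant times $n\delta$. ■

**Lemma 2.4** *Let $\sigma\ge1$ and $0<b\le1$, and assume that $\|v(0)\|\le e^\sigma\|v(b)\|$. For every interval $I\subset[0,1]$ of length $r$,*

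$$
\big|\{t\in[1/\sigma,b]:I\text{ is irregular at time }t\}\big|\le Cr^2\Big(\sigma+(1+\log\sigma)\log\frac1r\Big).
$$

*Proof.* We may assume $b\ge1/\sigma$. Put $t_k=(19/20)^kb$ and $\tau_k=t_k/20=t_k-t_{k+1}$. Let $k_*$ be the last index with $t_k\ge1/\sigma$. The intervals $[t_{k+1},t_k]$ with $0\le k\le k_*$ cover $[1/\sigma,b]$.

Let $\Delta_k=\log\big(\|v(t_k/2)\|/\|v(t_k)\|\big)$. Since $t_{k+14}<t_k/2$, we have $\Delta_k\le\log\big(\|v(t_{k+14})\|/\|v(t_k)\|\big)$, and the sum of these bounds telescopes. Thus

$$
\sum_{k\le k_*}\Delta_k\le14\sigma,\qquad\sum_{k\le k_*}\frac1{\tau_k}\le C\sigma,\qquad k_*+1\le C(1+\log\sigma).\tag{13}
$$

On the disc $|z-t_k|\le9\tau_k$ we have $\operatorname{Re}z\ge t_k/2+\tau_k$. So (8) and (9) give

$$
\max_{|z-t_k|\le9\tau_k}|w_I|\le\frac{3\mu}{\tau_k}\|v(t_k/2)\|,\qquad
\max_{|z-t_k|\le\tau_k}|w_I|\ge\frac r{2\mu}e^{-\mu^2/\tau_k}\|v(t_k)\| .
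$$

Hence Lemma 2.3 applies to $f(z)=w_I(t_k+\tau_kz)$, with

$$
N_k=\Delta_k+\log(1/r)+7\mu^2/\tau_k .
$$

If $Br^2\le\tau_k$, take $\delta=Br^2/\tau_k$. The times in $[t_{k+1},t_k]$ at which $I$ is irregular then have measure at most $C_0BN_kr^2$. If $Br^2>\tau_k$, the whole interval $[t_{k+1},t_k]$ is shorter than this bound. Summing over $k$ and using (13) completes the proof. ■

### 2.3 Non-degeneracy at most times

For $t>0$, define

$$
m(t)=\min\left\{\ \min_{x\in[0,1]}\big(|v(t,x)|+|q(t,x)|\big),\ \ \inf_{\varepsilon>0}\frac{\varepsilon}{|\{x\in\Omega:|v(t,x)|<\varepsilon\}|}\ \right\},\tag{14}
$$

with $\varepsilon/0=\infty$. The function $m$ is upper semicontinuous, hence measurable.

By Lemma 2.4, an interval of length $r$ is irregular for a time of order $r^2$, up to a logarithm. A grid of mesh $r$ has only $1/r$ intervals. This is why we can sum over all scales.

**Proposition 2.1** *Let $\sigma_0=7\log(50\mu^2)$. If $\sigma\ge\sigma_0$, $0<b\le1$ and $\|v(0)\|\le e^\sigma\|v(b)\|$, then*

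$$
\big|\{t\in(0,b]:m(t)<e^{-\sigma}\|v(t)\|\}\big|\le C/\sigma .
$$

*Proof.* Put $p=\lfloor\sigma/\sigma_0\rfloor$, so that $\sigma/(2\sigma_0)\le p\le\sigma$. For $j\ge0$, divide $[0,1]$ into $2^jp$ closed intervals of length $r_j=2^{-j}/p$, which we call generation $j$. Let $n_j(t)$ be the number of them that are irregular at time $t$, and set

$$
\Sigma(t)=\sum_{j\ge0}(j+1)\,n_j(t).
$$

We may assume $b\geq1/\sigma$. Since $\log(1/r_j)\le j+\log\sigma$, the bound in Lemma 2.4 is at most $C\sigma(j+1)r_j^2$ for each interval of generation $j$. Therefore

$$
\int_{1/\sigma}^b\Sigma(t)\,dt\le C\sigma\sum_{j\ge0}(j+1)^2r_j\le\frac{C\sigma}p .
$$

By Chebyshev's inequality, $\Sigma(t)\le p$ for all $t\in(0,b]$ outside a set of measure at most $1/\sigma+C\sigma/p^2\le C/\sigma$. Fix a time $t$ with $\Sigma(t)\le p$.

Starting from generation $0$, halve every irregular interval, and repeat. The process stops, because only finitely many intervals are irregular. It produces a partition $\mathcal P$ of $[0,1]$ into regular intervals. Let $j(I)$ be the generation of $I\in\mathcal P$. Each $I\in\mathcal P$ is either of generation $0$ or one half of an irregular interval, so

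$$
\#\mathcal P\le\sum_{I\in\mathcal P}\big(j(I)+1\big)\le p+2\sum_{j\ge0}(j+2)\,n_j(t)\le5p.\tag{15}
$$

Consider the continuous function $R(x)=|v(t,x)|+p^{-1}|q(t,x)|$. By (11),

$$
\frac{|w_I(t)|}{10\mu}\le R(x)\le5\mu\,2^{j(I)}|w_I(t)|\qquad\text{for }x\in I,\ I\in\mathcal P.\tag{16}
$$

Thus $\max_IR\le(50\mu^2)^{j(I)+1}\min_IR$. Consecutive intervals share an endpoint, so (15) gives $\max_{[0,1]}R\le(50\mu^2)^{5p}\min_{[0,1]}R$. Since $\max R\ge\|v(t)\|$, we obtain on $[0,1]$

$$
|v|+|q|\ge R\ge R_0:=(50\mu^2)^{-5p}\|v(t)\| .
$$

The upper bound in (16) now shows that $|I|/|w_I(t)|\le5\mu/(pR_0)$ for every $I\in\mathcal P$. Summing (12) over the at most $5p$ intervals of $\mathcal P$ gives

$$
\big|\{x\in\Omega:|v(t,x)|<\varepsilon\}\big|\le500\mu^3\varepsilon/R_0 .
$$

Consequently

$$
m(t)\ge\frac{R_0}{500\mu^3}\ge(50\mu^2)^{-7p}\|v(t)\|\ge e^{-\sigma}\|v(t)\|.\qquad■
$$

The hypothesis on the decay of $v$ can now be removed. A solution that decays quickly may be more degenerate at early times, but it is also larger at those times.

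**Theorem 2.1 (Non-degeneracy)** *There is $\kappa_0>0$, depending only on $\mu$, such that every nonzero solution satisfies*

$$
\big|\{t\in(0,T):m(t)<e^{-\sigma}\|v(T)\|\}\big|\le\frac{\kappa_0}\sigma\qquad\text{for all }\sigma>0.\tag{17}
$$

*Proof.* Since $T\le1$, the case $\sigma<\sigma_0$ is covered by taking $\kappa_0\ge\sigma_0$. Let $\sigma\ge\sigma_0$, and put $g(t)=\log\big(\|v(t)\|/\|v(T)\|\big)$. This function is continuous, nonnegative and nonincreasing on $[0,T]$. The sets

$$
E_j=\{t\in[0,T]:(2^j-1)\sigma\le g(t)\le(2^{j+1}-1)\sigma\},\qquad j\ge0,
$$

cover $[0,T]$, and each of them is empty or a closed interval.

If $E_j=[\alpha,\beta]$ with $\alpha<\beta$, then $\|v(\alpha)\|\le e^{2^j\sigma}\|v(\beta)\|$. Apply Proposition 2.1 to $v(\alpha+\cdot)$, with $2^j\sigma$ in place of $\sigma$. Outside a subset of $E_j$ of measure at most $C2^{-j}/\sigma$, we get

$$
m(t)\ge e^{-2^j\sigma}\|v(t)\|\ge e^{-\sigma}\|v(T)\| .
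$$

Summing over $j$ gives (17). ■

### 2.4 The uniform observability inequality

**Theorem 2.2 (Uniform observability for moving supports)** *Let $T\le1$, with a Dirichlet or Neumann condition at each end. There is $\kappa_1>0$, depending only on $\mu$, such that*

$$
\iint_Q\theta\,\varphi^2\,dxdt\ \ge\ \|\varphi(0)\|^2\int_0^T\ell_\theta^*(s)^3e^{-\kappa_1/s}\,ds\tag{18}
$$

*for every $\theta\in L^\infty(Q;[0,1])$ and every solution $\varphi$ of the adjoint system. In particular, $W(L,\tau)\le L^{-3}e^{C/\tau}$ for $0<L\le1$ and $0<\tau\le T$.*

*Proof.* Reversing time does not change $\ell_\theta^*$. We may therefore work with $v$, normalized by $\|v(T)\|=1$. Write $\ell=\ell_\theta$.

At a time $t$ with $m=m(t)>0$, the definition (14) gives

$$
\int_\Omega\theta v^2\,dx=\int_0^\infty2\varepsilon\int_{\{|v|\ge\varepsilon\}}\theta\,dx\,d\varepsilon\ge\int_0^{m\ell}2\varepsilon\Big(\ell-\frac\varepsilon m\Big)d\varepsilon=\frac{m^2\ell^3}3 .\tag{19}
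$$

The resulting inequality is trivial if $m=0$.

Next, let $E\subset(0,T)$ be measurable. By (17), for every $\sigma>0$,

$$
\big|E\cap\{m^2\ge e^{-2\sigma}\}\big|\ge\Big(|E|-\frac{\kappa_0}\sigma\Big)_+=\big|\{s\in(0,|E|):e^{-2\kappa_0/s}\ge e^{-2\sigma}\}\big| .
$$

Integrating with respect to the level $e^{-2\sigma}\in(0,1)$ gives

$$
\int_Em^2\,dt\ge\int_0^{|E|}e^{-2\kappa_0/s}\,ds.\tag{20}
$$

Apply (20) to $E=\{\ell^3>\lambda\}$ and integrate over $\lambda>0$. This yields

$$
\int_0^T\ell^3m^2\,dt\ge\int_0^T\ell^*(s)^3e^{-2\kappa_0/s}\,ds .
$$

Since $1/3\ge e^{-2/s}$ for $s\le1$, this and (19) prove (18) with $\kappa_1=2\kappa_0+2$.

Finally, suppose that $\ell\ge L$ on a set of measure $\tau$. Then $\ell^*\ge L$ on $(0,\tau)$, and the integral in (18) is at least $\frac\tau2L^3e^{-2\kappa_1/\tau}\ge L^3e^{-C/\tau}$. ■

The same argument allows the support to shrink to a point, provided the flux is observed as well.

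**Corollary 2.1** *Under the same assumptions, let $\gamma:(0,T)\to[0,1]$ be measurable and let $E\subset(0,T)$ have positive measure. Then*

$$
\|\varphi(0)\|^2\le e^{C/|E|}\int_E\Big(\varphi(t,\gamma(t))^2+(a\varphi_x)(t,\gamma(t))^2\Big)dt .
$$

*Proof.* By (14), the integrand is at least $m(T-t)^2/2$. By (20), the integral is therefore at least $\frac14|E|e^{-4\kappa_0/|E|}\|\varphi(0)\|^2$. ■

## 3 Optimality and consequences for (P)

From now on, both boundary conditions are of Dirichlet type.

### 3.1 An extremal support

We place the support against the boundary and make it widest when the solution has had the least time to reach it. The use of a distant heat source to bound the cost from below is classical (see [12]). Here we need the exponential smallness in time together with the linear vanishing in space.

**Theorem 3.1** *Let $T\le1$ and $\kappa_2=1/(32\mu)$. There is $c>0$, depending only on $\mu$, with the following property. For every measurable $\ell:(0,T)\to[0,1/2]$ that is not almost everywhere zero, the set*

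$$
D=\{(t,x)\in Q:x<\ell^*(T-t)\}
$$

*satisfies $\ell_{\mathcal X_D}^*=\ell^*$ and*

$$
K(\mathcal X_D)\ge\frac c{\Lambda_{\kappa_2}(\ell)} .
$$

*Proof.* The equality of the rearrangements is clear. Take $v^0=\mathcal X_{(3/4,1)}$, and put $\xi(x)=\int_0^xdy/a(y)$.

We first bound $\|v(T)\|$ from below. Let $e_1>0$ be the first normalized eigenfunction of $A$. Its eigenvalue is at most $\mu\pi^2$. Since $ae_1'$ decreases, $e_1$ is a concave function of $\xi$. It vanishes at both ends, and its maximum is at least $1$. Hence

$$
e_1(x)\ge\frac{\min\{\xi(x),\,\xi(1)-\xi(x)\}}{\xi(1)}\ge\mu^{-2}\min\{x,1-x\},
$$

and therefore

$$
\|v(T)\|\ge e^{-\mu\pi^2}\int_{3/4}^1e_1\,dx\ge\frac{e^{-\mu\pi^2}}{32\mu^2}.\tag{21}
$$

We now bound $v$ from above. For $k>0$, let $\psi$ solve

$$
(a\psi')'=k^2\psi,\qquad\psi(0)=0,\qquad(a\psi')(0)=1.
$$

Both $\psi$ and $a\psi'$ are positive and increasing on $(0,1]$. The function $e^{k^2t}\psi(x)/\psi(3/4)$ solves the heat equation, is nonnegative on the boundary, and is at least $v^0$ at $t=0$. By the maximum principle,

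$$
0\le v(t,x)\le e^{k^2t}\,\frac{\psi(x)}{\psi(3/4)} .
$$

Since $\psi$ is a convex function of $\xi$, we have $\psi(x)\le2\mu^2x\,\psi(1/2)$ for $x\le1/2$. For $x\ge1/2$, the equation gives

$$
\psi(x)\ge\psi(1/2)+\frac{k^2}\mu\int_{1/2}^x(x-y)\psi(y)\,dy .
$$

Iterating this inequality yields $\psi(3/4)\ge\psi(1/2)\cosh\big(k/(4\sqrt\mu)\big)$. Thus

$$
v(t,x)\le4\mu^2x\exp\Big(k^2t-\frac k{4\sqrt\mu}\Big)\qquad\text{for }x\le\tfrac12 .
$$

For a given $t>0$, choose $k=1/(8\sqrt\mu\,t)$. We obtain

$$
0\le v(t,x)\le4\mu^2x\,e^{-1/(64\mu t)}\qquad\text{for }0\le x\le\tfrac12 .\tag{22}
$$

With $\varphi(t)=v(T-t)$, it follows that

$$
\iint_D\varphi^2\,dxdt=\int_0^T\!\!\int_0^{\ell^*(s)}v(s,x)^2\,dx\,ds\le\frac{16\mu^4}3\,\Lambda_{\kappa_2}(\ell).
$$

Together with (21), this proves the theorem. ■

The same solution shows that the rate $1/\sigma$ in Theorem 2.1 is optimal. Indeed, (14) and (22) give $m(t)\le4\mu^2e^{-1/(64\mu t)}$. By (21), the set in (17) then has measure at least $c/\sigma$ for all large $\sigma$.

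**Corollary 3.1** *Let $T\le1$. There are $c,C>0$, depending only on $\mu$, such that (6) holds. Moreover, for $0<\delta\le T/2$,*

$$
c\,e^{c/\delta}\le\sup\{K(\mathcal X_D):D\subset Q\text{ measurable},\ |D|=\delta\}\le e^{C/\delta}.
$$

*Proof.* The upper bound in (6) is part of Theorem 2.2. For the lower bound, apply Theorem 3.1 to $\ell=L\mathcal X_{(0,\tau)}$, for which $\Lambda_{\kappa_2}(\ell)\le L^3e^{-\kappa_2/\tau}$. The choice $L=1/2$, $\tau=2\delta$ gives a set of measure $\delta$, and hence the second lower bound.

Finally, if $|D|=\delta$, the slices of $D$ have measure at least $\delta/2$ on a set of times of measure at least $\delta/2$. So $K(\mathcal X_D)\le W(\delta/2,\delta/2)\le e^{C/\delta}$. ■

### 3.2 The range of the cost for a given initial datum

Let $\mathcal V_L\supset\mathcal U_L$ be the class of measurable sets $D\subset Q$ whose time slices have measure $L$ for almost every $t$. The next result says how much can be gained or lost by the choice of the support, and shows that motion changes neither order of magnitude.

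**Theorem 3.2** *Let $T\le1$ and $u^0\ne0$. There are $c',C'>0$, depending on $a$, $T$ and $u^0$, such that for all $0<L\le1/2$,*

$$
\frac{c'}L\le\inf_{\mathcal V_L}J\le\inf_{\mathcal U_L}J\le\frac{C'}L,\qquad\qquad
\frac{c'}{L^3}\le\sup_{\mathcal U_L}J\le\sup_{\mathcal V_L}J\le\frac{C'}{L^3}.
$$

*Proof.* By (3), $J(D)\le K(\mathcal X_D)\|u^0\|^2$. The upper bound on the supremum therefore follows from Theorem 2.2.

For the lower bounds, choose an eigenfunction $e_k$ of $A$ that is not orthogonal to $u^0$, and use $\varphi=e^{-\lambda_k(T-t)}e_k$ in (3), where $\lambda_k$ is its eigenvalue. By (7), $e_k$ is Lipschitz. We have $\iint_D\varphi^2\le\|e_k\|_\infty^2L$ for every $D\in\mathcal V_L$, and $\iint_D\varphi^2\le\|e_k'\|_\infty^2L^3$ for $D=(0,T)\times(0,L)$. This gives both lower bounds.

It remains to bound the infimum from above. Let $\omega_n=\bigcup_{j=0}^{n-1}\big(\frac jn,\frac{j+L}n\big)$. For $f\in H^1(\Omega)$, compare the mean values of $f^2$ on $(\frac jn,\frac{j+1}n)$ and on $(\frac jn,\frac{j+L}n)$. Summing over $j$ gives

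$$
L\|f\|^2\le\int_{\omega_n}f^2\,dx+\frac{2L}n\|f\|\,\|f'\| .
$$

Take $f=v(t)$ and integrate over $(T/2,T)$. The energy identity gives $2\int_{T/2}^T\|v\|\,\|v_x\|\,dt\le\sqrt\mu\,\|v(T/2)\|^2$. Applying Theorem 2.2 on $(0,T/2)$, we find

$$
\frac{LT}2\|v(T)\|^2\le\int_{T/2}^T\int_{\omega_n}v^2\,dxdt+\frac{\sqrt\mu\,e^{2C/T}}{nL^2}\int_0^{T/2}\int_{\omega_n}v^2\,dxdt .
$$

For large $n$, the factor in front of the last integral is at most $1$. Then $J\big((0,T)\times\omega_n\big)\le2\|u^0\|^2/(LT)$. ■

## 4 Concluding remarks

The uniform observability inequality of [13] extends to supports that move arbitrarily and to measurable coefficients. Its constant has the same form as for the fixed interval $(0,L)$: the factor $L^{-3}$ and the exponential in the inverse observation time separate, and Theorem 3.1 shows that neither can be improved in order. Some restriction such as $\ell\le1/2$ is needed in that theorem, since $K(1)\le1/T$.

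The constants $\kappa_1$ and $\kappa_2$ are far apart. We do not know whether, for $a\equiv1$ and small $L$, a moving support can have a larger exponential rate as $T\to0$ than every fixed one. The proof also uses analyticity in time. It therefore leaves open whether the power $L^{-3}$ persists for moving supports in the presence of the bounded space-time potentials of [17].

The separation of the two factors does not extend to all domains in higher dimension. For the unit disc observed from a concentric disc of small radius $r$, Laurent and Léautaud [8, Theorem 1.2] proved that the rate in front of $1/T$ is at least $c\log^2r$. In that geometry, the squared logarithm in (5) is already needed for fixed supports.

## References

[1] G. Alessandrini and L. Escauriaza, *Null-controllability of one-dimensional parabolic equations*, ESAIM: COCV **14** (2008) 284-293.

[2] J. Apraiz and L. Escauriaza, *Null-control and measurable sets*, ESAIM: COCV **19** (2013) 239-254.

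[3] J. Apraiz, L. Escauriaza, G. Wang and C. Zhang, *Observability inequalities and measurable sets*, J. Eur. Math. Soc. **16** (2014) 2433-2475.

[4] J. A. Bárcena-Petisco and M. Tucsnak, *On the homogenization of norm and time optimal controls for parabolic equations with oscillating coefficients*, arXiv:2609.14622 (2026).

[5] K. Beauchard, M. Egidi and K. Pravda-Starov, *Geometric conditions for the null-controllability of hypoelliptic quadratic parabolic equations with moving control supports*, C. R. Math. **358** (2020) 651-700.

[6] M. Egidi and I. Veselić, *Sharp geometric condition for null-controllability of the heat equation on $\mathbb R^d$ and consistent estimates on the control cost*, Arch. Math. **111** (2018) 85-99.

[7] O. Kovrijkine, *Some results related to the Logvinenko-Sereda theorem*, Proc. Amer. Math. Soc. **129** (2001) 3037-3047.

[8] C. Laurent and M. Léautaud, *Observability of the heat equation, geometric constants in control theory, and a conjecture of Luc Miller*, Anal. PDE **14** (2021) 355-423.

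[9] C. Letrouit, *From internal to pointwise control for the 1D heat equation and minimal control time*, Systems Control Lett. **133** (2019) 104549.

[10] L. H. Loomis, *A note on the Hilbert transform*, Bull. Amer. Math. Soc. **52** (1946) 1082-1086.

[11] P. Martin, L. Rosier and P. Rouchon, *Null controllability of one-dimensional parabolic equations by the flatness approach*, SIAM J. Control Optim. **54** (2016) 198-220.

[12] L. Miller, *Geometric bounds on the growth rate of null-controllability cost for the heat equation in small time*, J. Differential Equations **204** (2004) 202-226.

[13] A. Münch and F. Periago, *Optimal distribution of the internal null control for the one-dimensional heat equation*, J. Differential Equations **250** (2011) 95-111. Numbering refers to the preprint of October 2009.

[14] I. Nakić, M. Täufer, M. Tautenhahn and I. Veselić, *Sharp estimates and homogenization of the control cost of the heat equation on large domains*, ESAIM: COCV **26** (2020) 54.

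[15] F. L. Nazarov, *Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type*, St. Petersburg Math. J. **5** (1994) 663-717.

[16] F. Periago, *Optimal shape and position of the support for the internal exact control of a string*, Systems Control Lett. **58** (2009) 136-140.

[17] X. Zhu, *Observability from measurable sets for one-dimensional heat equations with bounded spacetime potentials*, arXiv:2610.05704 (2026).
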